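# Online Facility Location under an Unknown Order Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online facility location when an oblivious adversary places $n$ demand points, which then arrive in an order drawn from an arbitrary distribution. For every distribution, we show that the competitive ratio of Meyerson's algorithm is within a factor $O(\sqrt{\log n/\log\log n})$ of that of the best online algorithm designed for that distribution. This holds for uniform and for nonuniform facility costs. We then prove that no algorithm chosen without knowledge of the distribution can improve on this factor. For every randomized algorithm, there is an order distribution under which a constant ratio is achievable for uniform costs in all metric spaces, while the given algorithm has ratio $\Omega(\sqrt{\log n/\log\log n})$ for uniform costs on the line.

## 1. Introduction

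Demands for service often arrive in an order which is neither hostile nor uniformly random. A company that installs servers may acquire its customers through a series of campaigns, each preceded by a small trial. A program that clusters web pages may receive them from a crawler which mixes random probes with systematic sweeps. If we understood the process behind the order, we could design an algorithm to exploit it. Usually we do not, and we would like to know how much is lost by running one fixed algorithm regardless.

Both examples can be modeled as *online facility location*, a problem introduced by Meyerson [10]. Points of a metric space arrive one by one. At each arrival we may open facilities, paying their facility costs, and we then pay the distance from the new point to the nearest open facility. Meyerson's algorithm opens a facility with probability proportional to the distance it would otherwise pay. He proved that it is $O(1)$-competitive in uniformly random order and $O(\log n)$-competitive in every order. Throughout this paper $n$ is sufficiently large, $\log$ is to base two, and
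$$L=\frac{\log n}{\log\log n}.$$
Fotakis [3] showed that the best ratio in adversarial order is $\Theta(L)$, and that Meyerson's algorithm attains it. The constants for random order have been improved by Kaplan, Naori, and Raz [7], by Huang and Jiang [5], and by Peng and Tang [11].

Several intermediate models are also understood. Lang [9] proved that the best ratio is $\Theta(\log t/\log\log t)$ when a random order is rearranged through a buffer of size $t$. Grandoni, Leonardi, and Russo [4] proved that it is $\Theta(\min\{\log(B+1),\sqrt{\log(n-B+2)}\})$ when $B$ adversarial batches arrive in random order. In each of these models, Meyerson's algorithm or a close variant is optimal up to a constant. One might suspect that this is true however the order is generated. We determine how far that suspicion is from the truth.

Our model is as follows. The demands have names $1,\dots,n$, and $\Pi$ is a distribution on the orderings of the names. An adversary who knows $\Pi$ chooses an instance, which consists of a metric space, facility costs, and a location for each name. An order is then drawn from $\Pi$. The algorithm knows $n$, the space, and the costs, and it sees the name and location of each demand on arrival. Its *ratio under $\Pi$* is the supremum over instances of its expected cost divided by the offline optimum.

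In sections 2 and 3 we prove that **if any online algorithm has ratio $h$ under $\Pi$, then Meyerson's algorithm has ratio $O(h\sqrt L)$ under $\Pi$.** The competing algorithm may even be told the entire order of the names in advance, and it need only handle uniform costs on the line. The proof is a general lower bound: it converts an instance which is hard for Meyerson's algorithm into one which is hard for every algorithm under the same $\Pi$.

In sections 4 and 5 we prove that this guarantee cannot be improved. **For every randomized algorithm and every integer $1\le h\le\sqrt L$, there is a distribution $\Pi$ under which that algorithm has ratio $\Omega(h\sqrt L)$, although ratio $O(h)$ is achievable.** Both ratios here are for uniform costs. The lower bound holds on the line, and the upper bound holds in every metric space. Thus the worst-case price of not knowing the order distribution is $\Theta(\sqrt L)$, and Meyerson's algorithm is optimal in this sense. We have not tried to optimize constants.

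To our knowledge, the only previous upper bound on this price was the $O(L)$ implied by [3], and no superconstant lower bound was known. The results of [4, 9] concern particular families of distributions. The closest questions have been asked for selection problems. Kesselheim, Kleinberg, and Niazadeh [8] study secretary problems under nonuniform order distributions, and Ezra, Feldman, Gravin, and Tang [2] compare prophet algorithms which know the order with those which do not. We borrow waiting times, good points, and rings from [10], and the hidden path from [3]. Our construction also uses a sample shown ahead of an adversarial sequence, as in [1, 6], and opening probabilities which depend on the time, as in [5]. All the facts we need are proved below.

## 2. Uniform Facility Costs

We scale so that each facility costs one. Let $F$ be the current set of facilities, with $d(v,\emptyset)=\infty$. When demand $v$ arrives, Meyerson's algorithm opens a facility at $v$ with probability $\min\{1,d(v,F)\}$. In section 5 we will also use *weighted rules*. Such a rule gives each position in the sequence a fixed weight $\omega\ge1$, and opens with probability $\min\{1,\omega\, d(v,F)\}$.

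Let $\rho(\Pi)\ge1$ be the infimum of the ratios under $\Pi$ of all randomized online algorithms, when instances are restricted to the real line with unit costs and the algorithm is told the order of the names in advance. This is a lower bound on the ratio under $\Pi$ of every online algorithm for the general problem.

Fix an instance, a facility $c$ of its optimum solution, and the cluster $C$ of names served by $c$. Let $r_v=d(v,c)$. For $U\subseteq C$ write $A(U)=\sum_{v\in U}r_v$, and let $A=A(C)$. The optimum pays $1+A$ for this cluster. The quantity $D=\min\{1,d(c,F)\}$ never increases, and we write $D_v$ for its value just before $v$ arrives. Given the past, the expected cost of serving $v$ at weight one is at most
$$2\min\{1,d(v,F)\}\le 2(D_v+r_v). \tag{1}$$
We begin with a form of Meyerson's waiting time argument.

**Lemma 2.1** *Fix an order, a weighted rule, and any initial facilities. If $r_v\le R$ for all $v\in G$, then $E[\sum_{v\in G}D_v]\le 1+|G|R$.*

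**Proof:** Given the past, a member $v$ of $G$ opens a facility with probability $p_v\ge D_v-R$. Sum $p_v$ over the members of $G$ up to and including the first one that opens. The expectation of this sum is the probability that some member opens, so it is at most one. Every later member has $D_v\le R$. ■

Intuitively, the algorithm pays a great deal only if, at many different scales, the early arrivals of the cluster are mostly far from $c$. We now make these scales precise. For $0\le k\le\log|C|$, let $R_k$ be the least $R$ such that at least half of the first $2^k$ arrivals from $C$ have $r_v\le R$. A *cell* is an interval $[s,s+g)$, where $g$ is a power of two and $s\ge 0$ is a multiple of $g$. The cell is *blocked* if it contains an index $k$ with $R_k>2^{-(s+g)}$. Let $B_g$ be the number of blocked cells of length $g$. This number depends on the order, but not on the coins of the algorithm.

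Let $\Lambda=\log n$, and let $g_0\ge1$ be the power of two with $\frac18\log\Lambda<g_0\le\frac14\log\Lambda$.

**Lemma 2.2** *For every fixed order, the expected cost of Meyerson's algorithm on $C$ is $O(\Lambda+A)$. It is also*
$$O\Big(1+\Lambda^{1/4}A+\sum_{g_0<g\le2\Lambda}B_g\Big),$$
*where the sum is over powers of two.*

**Proof:** Every nonincreasing nonnegative sequence, padded with zeros, satisfies
$$\sum_{k\ge0}2^k a_{\lceil 2^{k-1}\rceil}\le4\sum_{i\ge1} a_i. \tag{2}$$
More than half of the first $2^k$ arrivals have $r_v\ge R_k$, so $R_k$ is at most the $\lceil2^{k-1}\rceil$-th largest $r_v$ in $C$. By (2), we have $\sum_k2^kR_k\le4A$.

Let $D^{(i)}$ be the value of $D$ just before the $i$-th arrival from $C$, and put $y_k=2^kE[D^{(2^k)}]$. By (1) and monotonicity, the expected cost is at most $2A+2\sum_ky_k$.

Consider a nonempty set $J$ of indices. Let $k'=\max J$ and $R=\max_{k\in J}R_k$, and let $G$ consist of those of the first $2^{k'}$ arrivals which have $r_v\le R$. Let $a_1\ge a_2\ge\cdots$ be the values $D_v$ for $v\in G$, in order of arrival. For $k\in J$, at least $\lceil2^{k-1}\rceil$ members of $G$ are among the first $2^k$ arrivals, so $D^{(2^k)}\le a_{\lceil2^{k-1}\rceil}$. Now (2) and lemma 2.1 give
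$$\sum_{k\in J}y_k\le4(1+2^{k'}R). \tag{3}$$
Applying (3) to each index separately proves the first bound.

For the second bound, start from a cell $[0,g)$ with $\Lambda<g\le2\Lambda$, which contains all the indices. Repeatedly halve any blocked cell of length greater than $g_0$. This produces a partition into at most $1+\sum_{g_0<g\le2\Lambda}B_g$ cells. Apply (3) to the indices in each of them. An unblocked cell has $2^{k'}R\le1$. A blocked cell of the partition has length $g_0$, and so has $2^{k'}R\le2^{g_0}\sum_{k\in J}2^kR_k$. These last terms total at most $4\Lambda^{1/4}A$. ■

We will show that blocked cells make trouble for every algorithm. Our hard instances use a hidden path on the line, following Fotakis [3]. Fix $K\ge4$, choose independent uniform signs $b_1,b_2,\ldots\in\{-1,1\}$, and let
$$z_i=\sum_{j\le i}b_jK^{-j},\qquad I_i=\big(z_i-\tfrac12K^{-i},\ z_i+\tfrac12K^{-i}\big).$$
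The points $z_i$ are distinct, and $|z_j-z_i|\le2K^{-i-1}$ for $j>i$. We have $I_{i+1}\subset I_i$, and the two values of $b_{i+1}$ give disjoint choices of $I_{i+1}$. Demands which we do not need will be parked at the point $o=2$.

Say that level $i$ is *paid* if the algorithm opens a facility in $I_i\setminus I_{i+1}$, or if the demands at $z_i$ have total service cost at least $1/2$. Different levels involve different facilities and different demands, so the algorithm's cost is at least half the number of paid levels.

**Lemma 2.3** *Fix a level $i$ and a time $T$. Suppose that $b_1,\dots,b_i$ and everything shown to the algorithm through time $T$ are jointly independent of $b_{i+1}$. If with probability $p$ at least $K^i$ of the first $T$ demands are at $z_i$, then level $i$ is paid with probability at least $p/2$.*

**Proof:** Condition on $b_1,\dots,b_i$, on the input through time $T$, and on the algorithm's coins. Suppose at least $K^i$ demands have arrived at $z_i$. If there is no facility in $I_i$ after step $T$, each of them has paid at least $K^{-i}/2$. Otherwise take the first facility opened in $I_i$. The sign $b_{i+1}$ is still uniform, so this facility lies outside $I_{i+1}$ with probability at least $1/2$. ■

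We cannot simply lay out the cluster $C$ along the hidden path. A blocked cell says that *most* early arrivals are far from the center, but a single early arrival near the center would give the path away. We will therefore thin out the cluster at random, more severely near its center, until such arrivals disappear. To use $\ell$ cells in one instance, we must space them about $\ell$ cells apart. This is the source of the square root.

**Lemma 2.4** *Suppose $A\le\Lambda$, and let $g$ be a power of two with $g_0<g\le2\Lambda$. If the order is drawn from $\Pi$, then $E[B_g]=O(\sqrt{\Lambda/g})\,\rho(\Pi)$.*

**Proof:** Put
$$\ell=\lceil\sqrt{\Lambda/g}\,\rceil,\qquad K=2^{20g},\qquad \Delta=25(\ell+1)g.$$
We have $g\ge2$ and $A,\ell\le\Lambda\le2^{8g}$. We also have
$$8K^{\ell+1}2^{g-\Delta}\le1/4. \tag{4}$$
There are $\Delta/g$ cells of length $g$ which start below $\Delta$. Since $\ell\Delta\ge\Lambda$, any other blocked cell of this length starts at $s_i=s_0+i\Delta$ for some $1\le i\le\ell$ and some $s_0\in\{0,g,\dots,\Delta-g\}$. Fix $s_0$, and let $\beta_i$ be the probability that $[s_i,s_i+g)$ is blocked. We will prove that $\sum_i\beta_i\le24\rho(\Pi)$. This gives $E[B_g]\le(\Delta/g)(1+24\rho(\Pi))$, as required.

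For $0\le i\le\ell$, let $H_i=\{v\in C:r_v>2^{-(s_i+g)}\}$. Then $|H_i|\le A2^{s_i+g}\le2^{s_i+9g}$. For $1\le i\le\ell$, call $H_i\setminus H_{i-1}$ *layer $i$*, and keep each name in this layer independently with probability
$$q_i=8K^i2^{-s_i}.$$
These numbers decrease with $i$, and they are at most one by (4). Place the kept names of layer $i$ at $z_i$, and place all other names, including those outside $C$, at $o$. This random instance is independent of the order. Opening facilities at $o$ and $z_{\ell+1}$ shows that its expected optimum is at most
$$2+\sum_{i=1}^{\ell}2^{s_i+9g}\cdot q_i\cdot2K^{-i-1}=2+\frac{16\,\ell\,2^{9g}}{K}\le3.$$

Fix an order in which $[s_i,s_i+g)$ is blocked by the index $k$, and let $T$ be the time of the $2^k$-th arrival from $C$. More than $2^{s_i-1}$ members of $H_i$ arrive by time $T$. Since $|H_{i-1}|\le2^{s_i-\Delta+9g}\le2^{s_i-2}$, at least $2^{s_i-2}$ of them belong to layer $i$. The number of these which are kept is binomial with mean at least $2K^i$. By Chebyshev's inequality, it is below $K^i$ with probability at most $2/K^i\le1/4$.

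On the other hand, the expected number of kept names from layers beyond $i$ which arrive by time $T$ is at most
$$2^{s_i+g}q_{i+1}=8K^{i+1}2^{g-\Delta}\le1/4.$$
So with probability at least $1/2$, the first $T$ demands include at least $K^i$ at $z_i$ and none further along the path. Condition on such a choice of kept names. The input through time $T$ is now a function of $b_1,\dots,b_i$, and lemma 2.3 shows that level $i$ is paid with probability at least $1/2$. We have fixed the order throughout, so it does not matter whether the algorithm was told it.

Every algorithm therefore has expected cost at least $\frac18\sum_i\beta_i$ on the random instance. An algorithm with ratio $\alpha$ under $\Pi$ has expected cost at most $3\alpha$. Hence $\sum_i\beta_i\le24\rho(\Pi)$. ■

**Theorem 2.1** *For every order distribution $\Pi$, Meyerson's algorithm has ratio $O(\sqrt L)\,\rho(\Pi)$ under $\Pi$, over all metric spaces with uniform facility costs.*

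**Proof:** Consider one optimum cluster. If $A>\Lambda$, its expected cost is $O(A)$ by the first bound of lemma 2.2. Otherwise we combine the second bound with lemma 2.4. The sum over $g$ is geometric, so the expected cost is
$$O\big(1+\Lambda^{1/4}A+\sqrt{\Lambda/g_0}\,\rho(\Pi)\big)=O(\sqrt L)\,\rho(\Pi)\,(1+A).$$
Summing over the clusters completes the proof. ■

## 3. Nonuniform Facility Costs

Now suppose facilities may be opened at a known finite set of sites with arbitrary positive costs. We state Meyerson's algorithm for this case with the usual truncations (see, for example, [4]). Round the costs down to powers of two, and let $f_1<f_2<\cdots$ be the distinct rounded values. Let $e_j(x)$ be the distance from $x$ to the nearest site of rounded cost at most $f_j$. When $v$ arrives, put
$$\delta_0=d(v,F),\qquad\delta_j=\min\{\delta_0,e_j(v)\},\qquad u_j=\min\{f_j,\ \delta_{j-1}-\delta_j\}.$$
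Independently for each class $j$, with probability $u_j/f_j$, open the site nearest to $v$ among those of rounded cost at most $f_j$. Observe that if $u_j=f_j$, then $\delta_j=e_j(v)$ and a facility certainly opens at this distance from $v$.

The previous section used only three facts about the algorithm: the monotonicity of $D$, inequality (1), and lemma 2.1. We will recover all three with a different definition of $D$. Fix an optimum cluster whose center $c$ has rounded cost $f_{j^*}$, and scale so that $f_{j^*}=1$. Define
$$D=\min\Big\{d(c,F),\ \min_j\big(f_j+e_j(c)\big)\Big\}.$$
This is at most one, and it never increases.

**Lemma 3.1** *Given the past, the expected cost of serving $v$ is at most $6(D_v+r_v)$.*

**Proof:** The expected facility cost is at most $2\sum_iu_i$. Both $\sum_iu_i$ and the service cost are at most $\delta_0\le d(c,F)+r_v$.

Now fix any class $j$. We have $\sum_iu_i\le\sum_{i\le j}f_i+\delta_j\le2f_j+\delta_j$. Let $i\le j$ be the largest index with $u_i=f_i$, or zero if there is none. The service cost is at most $\delta_i=\delta_j+u_{i+1}+\dots+u_j\le\delta_j+2f_j$. Since $\delta_j\le e_j(c)+r_v$, both $\sum_i u_i$ and the service cost are at most $2D_v+r_v$. ■

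**Lemma 3.2** *Fix an order. If $r_v\le R$ for all $v\in G$, then $E[\sum_{v\in G}D_v]\le2+6|G|R$.*

**Proof:** Call a class $j\le j^*$ *settled* once $d(c,F)\le e_j(c)+2R$. If a member of $G$ opens a facility in class $j$, then that class is settled from then on. As in lemma 2.1, the expected sum of $u_j$ over the members of $G$ which arrive while $j$ is unsettled is at most $f_j$. These bounds total at most two. It therefore suffices to show that, when $v\in G$ arrives, the sum of $u_j$ over unsettled classes $j\le j^*$ is at least $D_v-6R$.

Since $e_j(c)$ is nonincreasing in $j$, the settled classes are $1,\dots,i$ for some $i\ge0$. Note that $\delta_{j^*}\le R$. Suppose first that $u_j=f_j$ for some $i<j\le j^*$, and take the largest such $j$. The sum is at least
$$f_j+\delta_j-\delta_{j^*}\ge f_j+e_j(c)-2R\ge D_v-2R.$$

Otherwise the sum equals $\delta_i-\delta_{j^*}$. If $i\ge1$, then $\delta_0\le d(c,F)+R\le e_i(v)+4R$. So in any case $\delta_i\ge\delta_0-4R$, and the sum is at least $\delta_0-5R\ge d(c,F)-6R\ge D_v-6R$. ■

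**Theorem 3.1** *For every order distribution $\Pi$, the algorithm of this section has ratio $O(\sqrt L)\,\rho(\Pi)$ under $\Pi$, over all metric spaces with a finite set of sites and arbitrary positive costs.*

**Proof:** Using lemmas 3.1 and 3.2 in place of (1) and lemma 2.1 changes only the constants in lemma 2.2. Lemma 2.4 concerns only $\Pi$ and the numbers $r_v$, so it is unchanged. The optimum pays at least $1+A$ for the cluster, and we conclude as in theorem 2.1. ■

## 4. Adversarial Order Distributions

We return to unit facility costs, and construct distributions which defeat any algorithm chosen in advance.

The demands will arrive in rounds, each long enough to descend $\lambda=\Theta(\sqrt L)$ levels of a hidden path. A round begins with a small sample of its own demands. The sample is mixed with decoys, and only an algorithm designed for the distribution knows which positions hold the sample. Such an algorithm can locate the large clusters of the round at once. Small clusters escape the sample, so we will also randomize which groups of names are used for the rounds. This prevents the adversary from concentrating the growth of a small cluster in those groups.

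Let $\lambda\ge2$ be the largest integer with $18\lambda^{4\lambda^2+2}\le n$, so that $\lambda=\Theta(\sqrt L)$. Fix an integer $1\le h\le\lambda$, and put
$$K=\lambda^2,\qquad N=2K^{2\lambda^2},\qquad Q=NK^{-\lambda}.$$
Form $3\lambda$ disjoint *groups* of names, numbered $1-\lambda,\dots,2\lambda$. Each group consists of $\lambda$ *blocks* of $2N$ names, together with $Q$ *decoys*. This uses at most $9\lambda^2N\le n$ names.

A *pattern* is a sequence $S=(S_1,\dots,S_h)$ of subsets of $\{1,\dots,Q\}$. It is *ample* if $|S_a|\ge2^{-\lambda-1}Q$ for every $a$. To draw an order from the distribution $\Pi_S$, choose $w$ uniformly from $\{0,\dots,\lambda-1\}$ and present the names as follows.

1. The *opening* consists of all names in groups $w-\lambda+1,\dots,w$, in uniformly random order.
2. For $a=1,\dots,h$, *round $a$* presents group $w+a$ in three parts. We call these $h$ groups *active*.
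   - The *preview* has $Q$ positions. Those in $S_a$ are *sample positions*. For each of them we choose a block of the group independently and uniformly, and then a uniformly random unused name from that block. Each other position receives a uniformly random unused decoy of the group.
   - The *body* presents $N$ uniformly random unused names from the first block, then $N$ from the second block, and so on. There are enough names because $Q\le N$.
   - The *cleanup* presents the rest of the group in uniformly random order.
3. The *closing* consists of all remaining names, in uniformly random order.

Each part occupies a fixed interval of positions, independent of all the random choices. A *renaming* of $\Pi_S$ is the distribution obtained by applying a fixed permutation to the names.

**Theorem 4.1** *For every randomized online algorithm, there are an ample pattern $S$ and a renaming of $\Pi_S$ under which the algorithm has ratio $\Omega(h\lambda)$, even on the line with unit facility costs.*

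**Proof:** Choose $S$ by putting each position in each $S_a$ independently with probability $2^{-\lambda}$. By Chebyshev's inequality, $S$ fails to be ample with probability at most $4h2^\lambda/Q\le1/8$.

Independently, choose a hidden path with signs $b=(b_1,\dots,b_{2\lambda^2+1})$. Given $b$, we place the names independently of one another. Consider a group $j\ge1$, and let $s=(j-1)\lambda$. A name in its $i$-th block is placed at $z_{s+i}$ with probability
$$p_{s+i}=2K^{s+i}/N\le1,$$
and otherwise at $o$. Let $\nu_j(b)$ be the resulting distribution of the location of a name from a uniformly random block of group $j$. It depends only on $b_1,\dots,b_{s+\lambda}$. There are $2^\lambda$ ways to continue $b_1,\dots,b_s$ by $\lambda$ signs. Each decoy of the group is placed according to the average of $\nu_j(b')$ over the $2^\lambda-1$ *incorrect* continuations $b'$. All other names are placed at $o$.

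Finally, apply one uniformly random renaming to both the instance and the order. The sequence of names seen by the algorithm is then uniform, and independent of $b$, $w$, and the sequence of locations.

Suppose we open facilities at $o$ and at the end of the path. The block for level $t$ has expected service cost at most $2Np_t\cdot2K^{-t-1}=8/K$, and there are $2\lambda^2$ such blocks. A decoy of group $j$ is away from $o$ with probability at most $p_{s+\lambda}$, and is then within $4K^{-s-1}$ of the end of the path. So the decoys of each of the $2\lambda$ groups cost at most $Qp_{s+\lambda}\cdot4K^{-s-1}=8/K$ in expectation. The expected optimum is at most $2+16+16/\lambda\le26$.

Now fix $w$, an active group $j$, and a level $t=s+i$, where $s=(j-1)\lambda$ and $1\le i\le\lambda$. Let $T$ be the time at which the body finishes with block $i$. We claim that, conditional on $b$ but averaged over $S$, the distribution of the first $T$ locations depends only on $b_1,\dots,b_t$. These locations fall into three parts, which are independent given $b$.

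- The arrivals before the round come from groups numbered below $j$. Their distribution depends only on $b_1,\dots,b_s$.
- The positions of the preview receive distinct names, and each is independently a sample position with probability $2^{-\lambda}$. Their locations are therefore independent, and each is distributed as the average of $\nu_j(b')$ over *all* $2^\lambda$ continuations. This depends only on $b_1,\dots,b_s$.
- The body uses fresh names from prescribed blocks. Through time $T$, the distribution of their locations depends only on $z_{s+1},\dots,z_t$.

This proves the claim, so lemma 2.3 applies. The number of demands at $z_t$ in the body is binomial with mean $2K^t$, and it is at least $K^t$ with probability at least $1-2/K^t\ge1/2$. Thus level $t$ is paid with probability at least $1/4$. With probability at least $1/8$, it is paid and $S$ is ample.

There are $h\lambda$ such levels for each $w$. The expected cost of the algorithm, counted only when $S$ is ample, is therefore at least $h\lambda/16$. For a fixed pattern and renaming, the instance is independent of the order. So if the algorithm has ratio at most $\alpha$ under every renaming of $\Pi_S$ for every ample $S$, the same expectation is at most $26\alpha$. Hence $\alpha\ge h\lambda/416$. ■

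## 5. Facility Location with a Known Distribution

It remains to show that $\Pi_S$ is easy for an algorithm which knows $S$. Fix an ample pattern. We use the weighted rule which gives weight
$$W_a=2\lambda N/|S_a|$$
to the sample positions of round $a$, and weight one to all other positions. This rule ignores names, does not know $w$, and opens facilities only at arriving demands. Since $S$ is ample, we have $1\le W_a\le W^*$, where $W^*=4\lambda(2K)^\lambda$. Note that $\ln W^*=O(\lambda\ln\lambda)$.

Fix an instance with unit costs in any metric space, and an optimum cluster $C$. We use the notation of section 2. The next lemma adapts Meyerson's arguments with good points and rings.

**Lemma 5.1** *Let $U\subseteq C$ be nonempty. Every weighted rule has the following properties.*

*(a) For a fixed order, at any fixed time after all of $U$ has been served, $E[D]\le2(1+A(U))/|U|$.*

*(b) Suppose $U$ fills a fixed set of positions of weight one in uniformly random order, and the rest of the order is fixed. Then the expected cost of $U$ is $O(1+A(U))$.*

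*(c) Fix an order in which $U$ occupies positions of weight one, and let $M\ge|U|$. Condition on the run up to a time before any of $U$ arrives, when $D=D_0$. Then the expected cost of $U$ is*
$$O\Big(1+\lambda A(U)+\frac{\ln(1+MD_0)}{\ln\lambda}\Big).$$

*If instead all positions of $U$ have weight $W$, then (a) and (b) hold with $\min\{1,WD\}$ in place of $D$ and $WA(U)$ in place of $A(U)$.*

**Proof:** Let $G$ consist of the $\lceil|U|/2\rceil$ members of $U$ nearest to $c$. They lie within $R=2A(U)/|U|$ of $c$. Once $U$ has been served, we have $|G|D\le\sum_{v\in G}D_v$. Lemma 2.1 now gives (a).

For (b), consider the first $\lceil|U|/4\rceil$ arrivals from $U$. Given the past, each belongs to $G$ with probability at least $1/4$. The expected sum of $D_v$ over these arrivals is therefore at most $4E[\sum_{v\in G}D_v]\le4(1+2A(U))$. By monotonicity, the sum over all of $U$ is at most four times as large. Now apply (1).

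For (c), members with $r_v\ge D_0$ have $D_v\le r_v$. By lemma 2.1, members with $r_v\le1/M$ contribute at most two to $E[\sum D_v]$. The rest lie in at most $1+\log_\lambda(1+MD_0)$ rings of the form $\lambda^{i-1}/M<r_v\le\lambda^i/M$. By lemma 2.1, a ring $U'$ contributes at most $1+\lambda A(U')$. Again apply (1).

Finally, at positions of weight $W$ the opening probability is that of Meyerson's algorithm in the metric $Wd$, and the true service cost is no larger than the scaled one. So (1) and lemma 2.1 hold for the members of $U$ in the scaled metric, and the proofs of (a) and (b) apply. ■

For $j\ge1$, let $U_j$ be the set of members of $C$ in the blocks of group $j$. Put $M_j=|U_j|$ and $A_j=A(U_j)$. If group $j$ is active, let $P_j$ be the set of members of $U_j$ in sample positions, and let $\widehat D_j$ be the value of $D$ when its body begins.

Fix $w$ and an active group $j=w+a$. Each sample position holds a uniformly random one of the $2\lambda N$ names in the blocks of the group. It follows that
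$$E|P_j|=M_j/W_a,\qquad E[W_aA(P_j)]=A_j. \tag{5}$$
Two sample positions choose their blocks independently, and names within a block are drawn without replacement. Hence the probability that both hold members of $C$ is at most $(M_j/2\lambda N)^2$, and so $\mathrm{Var}\,|P_j|\le E|P_j|$.

**Lemma 5.2** *The members of $C$ which arrive outside the bodies have expected total cost $O(h)(1+A)$.*

**Proof:** Fix $w$. Consider the opening, the closing, a cleanup, or the decoys of one preview. Conditional on its set of names and on the rest of the order, each of these $2h+2$ subsequences is uniformly ordered. Condition further on the positions of the names outside $C$. Lemma 5.1(b) then bounds the expected cost of each subsequence by $O(1+A)$.

The sample of a round is also uniformly ordered given its set of names, since the probability of a sequence depends only on how many names it takes from each block. By the weighted form of lemma 5.1(b) and by (5), the expected cost of $P_j$ is $O(1+A_j)$. ■

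For the bodies we will use lemma 5.1(c), so we must bound $\ln(1+M_j\widehat D_j)$. Call group $j$ *large* if $M_j\ge(W^*)^2$, and *small* otherwise. A large group is handled by its sample, and a small group by the groups which came before it. Let $M_j'=\max\{1,M_1,\dots,M_{j-1}\}$. Define $\gamma_j=\ln\max\{1,M_j/M_j'\}$ for a small group, and $\gamma_j=0$ for a large one. The nonzero terms are increases of the logarithm of the running maximum while that maximum stays below $(W^*)^2$, so
$$\sum_j\gamma_j\le2\ln W^*=O(\lambda\ln\lambda). \tag{6}$$
The numbers $\gamma_j$ do not depend on $w$.

**Lemma 5.3** *For every fixed $w$ and every active group $j$,*
$$E[\ln(1+M_j\widehat D_j)]\le\gamma_j+O(1+A).$$

**Proof:** Suppose group $j$ is small. Since $w<\lambda$, all of groups $1,\dots,j-1$ arrive before its round. Lemma 5.1(a) gives $E[\widehat D_j]\le2(1+A)/M_j'$, and this bound is trivial when $M_j'=1$. By Jensen's inequality,
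$$E[\ln(1+M_j\widehat D_j)]\le\ln\big(1+2(1+A)M_j/M_j'\big)\le\gamma_j+\ln(3+2A).$$

Suppose instead that group $j=w+a$ is large, and write $M=M_j$ and $W=W_a$. We have $\ln(1+M)\le\sqrt M\le M/W$. Together with $\ln(1+x)\le x$ and $\widehat D_j\le 1$, this gives
$$\ln(1+M\widehat D_j)\le\frac MW\min\{1,W\widehat D_j\}. \tag{7}$$
By Chebyshev's inequality, the orders with $|P_j|<M/(2W)$ have probability at most $4W/M$. They contribute at most $4$ to the expectation of (7). For any other fixed order, the weighted form of lemma 5.1(a), applied to $P_j$, bounds the expectation of (7) by
$$\frac MW\cdot\frac{2(1+WA(P_j))}{|P_j|}\le4(1+WA(P_j)).$$
By (5), the total is at most $8+4A_j$. ■

**Theorem 5.1** *For every ample pattern $S$, the weighted rule above has ratio $O(h)$ under every renaming of $\Pi_S$, over all metric spaces with uniform facility costs.*

**Proof:** The rule ignores names, so it suffices to consider $\Pi_S$ itself. Given $w$, lemmas 5.1(c) and 5.3 show that the members of $C$ in the body of an active group $j$ have expected cost
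$$O\big(1+A+\lambda A_j+\gamma_j/\ln\lambda\big).$$
There are $h$ active groups, and any particular group is active with probability at most $h/\lambda$. Using $\sum_jA_j\le A$ and (6), the expected cost of all the bodies is at most
$$O(h)(1+A)+\frac h\lambda\cdot O(\lambda A+\lambda)=O(h)(1+A).$$
We add the bound of lemma 5.2 and sum over the optimum clusters. ■

We can now state the lower bound in its final form.

**Theorem 5.2** *Let $n$ be sufficiently large, and let $1\le h\le\sqrt L$ be an integer. For every randomized online algorithm there is a distribution $\Pi$ on the orders of $n$ demands such that, under $\Pi$ and with uniform facility costs, the given algorithm has ratio $\Omega(h\sqrt L)$ on the line, while some weighted rule has ratio $O(h)$ over all metric spaces.*

**Proof:** Apply theorems 4.1 and 5.1 with $\min\{h,\lambda\}=\Theta(h)$ rounds, and recall that $\lambda=\Theta(\sqrt L)$. ■

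Taking $h=1$ shows that no single algorithm is constant-competitive under all the order distributions which permit a constant ratio. By theorems 2.1 and 5.2, the best ratio which one algorithm can guarantee under all of them is $\Theta(\sqrt{\log n/\log\log n})$ for uniform costs, and Meyerson's algorithm achieves it.

## References

[1] C. J. Argue, A. Frieze, A. Gupta, and C. Seiler. Learning from a sample in online algorithms. *Advances in Neural Information Processing Systems*, 2022.

[2] T. Ezra, M. Feldman, N. Gravin, and Z. G. Tang. "Who is next in line?" On the significance of knowing the arrival order in Bayesian online settings. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2023.

[3] D. Fotakis. On the competitive ratio for online facility location. *Algorithmica*, 50(1), 2008.

[4] F. Grandoni, S. Leonardi, and M. Russo. Metric facility location under batched random order. *arXiv:2611.04920*, 2026.

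[5] Y. Huang and S. H.-C. Jiang. The power of arrival times in random-order online facility location. *arXiv:2607.10564*, 2026.

[6] H. Kaplan, D. Naori, and D. Raz. Competitive analysis with a sample and the secretary problem. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2020.

[7] H. Kaplan, D. Naori, and D. Raz. Almost tight bounds for online facility location in the random-order model. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2023.

[8] T. Kesselheim, R. Kleinberg, and R. Niazadeh. Secretary problems with non-uniform arrival order. *Proceedings of the 47th ACM Symposium on Theory of Computing*, 2015.

[9] H. Lang. Online facility location against a $t$-bounded adversary. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2018.

[10] A. Meyerson. Online facility location. *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science*, 2001.

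[11] B. Peng and Z. G. Tang. Random-order online facility location beyond uniform opening costs. *arXiv:2607.22496*, 2026.
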